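# Cost and benefit of extra molecules in a partially observable Szilárd engine

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks whether a partially observable Szilárd engine delivers more net work, after paying for its memory, when it holds more than one molecule. The working medium is a classical ideal gas, and work is extracted by moving a single divider. For dividers with half-turn symmetry, it is shown that multiplying the number of molecules by an integer $r\ge2$ strictly lowers the optimal net work whenever that work is positive. One molecule is therefore best at every temperature ratio. Yet the work need not decrease monotonically: whenever $N<N'<2N$, there is a symmetric divider and a temperature ratio for which $N'$ molecules outperform $N$. The same arguments show that the squared-error rate-distortion function of a normalized sum of i.i.d. symmetric variables cannot decrease when the number of terms is multiplied by an integer, but can decrease when that number is less than doubled. For all dividers that halve the volume, the stalling temperature ratio and the macroscopic limit are also determined.

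---

Szilárd reduced Maxwell's demon to a memory, a movable wall, and a gas consisting of one molecule [1]. Much of the thermodynamics of information has been built on this model [2]. Still extended it to observers who see only part of what they need to know, and who may form their memory at a lower temperature than the one at which they extract work [3]. The best memory then solves an Information Bottleneck problem [4], which has been analyzed for tilted and stepped dividers [5, 6]. In these analyses the box holds one molecule.

Boxes with many molecules have been studied for an observer who counts the molecules in each chamber, possibly with errors [7, 8]. The closest work is that of Song *et al.* [8], who relate the extracted work to single-molecule information. For one wall and exact counts, their numerical optimization gives the most extracted work with one or two molecules. They leave optimal memories and partial observability aside.

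With an optimal observer, the comparison is not obvious. The wall responds only to the imbalance between the chambers, so the observer can ignore individual molecules and record one collective variable, as coarsely as it likes. Is that variable a better investment than the position of a single molecule? Optimal memories are rarely known in closed form, even for one molecule, so the two optima cannot simply be calculated and compared.

This letter compares them by simulation. For a symmetric divider, an observer of $N$ molecules can turn any memory designed for $rN$ molecules into a memory of its own that costs no more and gains no less (Eq. 10). For increases smaller than a factor of two, the corresponding statement is false (Eq. 16).

***Many-molecule engines.*** We use the Szilárd–Carnot cycle and the energy accounting of Ref. [3]. The memory is formed reversibly at temperature $T$, work is extracted at $T'=\alpha T$, and the work of the two isentropic steps cancels. Averages are written $\langle\cdot\rangle$, and averages given the memory state $m$ are written $\langle\cdot\rangle_m$.

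**1. Geometry.** A divider splits a box into two chambers of equal volume. The box holds $N$ independent, identically distributed molecules. Molecule $i$ is in chamber $Y_i=\pm1$, but only its horizontal position $X_i$ is observable. Define

$$s_i=p(Y_i=1|X_i)-p(Y_i=-1|X_i),\qquad S=\sum_{i=1}^N s_i .$$

Equal volumes imply $\langle s\rangle=0$, and we assume $\rho^2\equiv\langle s^2\rangle>0$. The divider is called *symmetric* if $s$ and $-s$ have the same distribution. This holds whenever a half turn of the box exchanges the chambers, as it does for the staircase of Ref. [3] and for the tilted and stepped dividers of Refs. [5, 6].

**2. Data representation.** A memory $M$ is any stochastic map from $\mathbf X=(X_1,\dots,X_N)$ to a finite set. It costs $kTI_{\rm mem}$, where $I_{\rm mem}=I[M,\mathbf X]$.

**3. Manipulation.** The divider is moved quasistatically until the chambers occupy fractions $(1\pm u)/2$ of the volume, and it is then withdrawn. The value of $u$ may depend on $m$.

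The extracted work is $kT'\sum_i\ln(1+uY_i)$. Since $\langle\sum_iY_i\rangle_m=\langle S\rangle_m$, its conditional average is maximized at $u=u_m\equiv\langle S\rangle_m/N$. The average gain is then $kT'I_{\rm rel}$, with

$$I_{\rm rel}=N\langle d(u_M)\rangle,\qquad d(u)=\tfrac{1+u}{2}\ln(1+u)+\tfrac{1-u}{2}\ln(1-u).\tag{1}$$

For $N=1$ this is the relevant information $I[M,Y]$ of Ref. [3]. For exact counts it is the expression of Ref. [8]. In units of $kT$, the optimal net work per cycle is

$$W_N(\alpha)=\sup_M\,\big(\alpha I_{\rm rel}-I_{\rm mem}\big)\ \ge 0.\tag{2}$$

Replacing $p(m|\mathbf x)$ by the induced map $p(m|S)$ preserves $I_{\rm rel}$ and does not increase $I_{\rm mem}$. We therefore consider only memories of $S$.

**4. Two tools.** The function $d$ has the series $\sum_{j\ge1}u^{2j}/[2j(2j-1)]$, and $d(1)=\ln 2$. It is also the Legendre transform of $f(t)=\ln\cosh t$. Thus

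$$\frac{u^2}{2}\le d(u)\le\min\Big(u^2\ln2,\ \frac{u^2}{2}+\frac{u^4}{5}\Big),\qquad d(u)=\sup_t\,[tu-f(t)].\tag{3}$$

The cost is $I_{\rm mem}=\langle\mathcal D_M\rangle$, where $\mathcal D_m=\mathcal D[p(S|m)\|p(S)]$ is a Kullback–Leibler divergence. For any bounded function $\phi$ of $S$, the Donsker–Varadhan inequality [9] states that

$$\mathcal D_m\ge\langle\phi\rangle_m-\ln\langle e^{\phi}\rangle.\tag{4}$$

***Simulating a fuller box.*** Let the divider be symmetric, let $r\ge2$ be an integer, and take any memory for $rN$ molecules, with values $I_{\rm mem}$ and $I_{\rm rel}$. From it we build a memory $M'$ for $N$ molecules.

We need the signed adjacency matrix of the $r$-dimensional cube, as used by Huang [10]:

$$A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_{j+1}=\begin{pmatrix}A_j&\mathbb 1\\ \mathbb 1&-A_j\end{pmatrix},\qquad A=A_r .$$

By induction, $A$ is a symmetric matrix of size $K=2^r$, each row has $r$ entries $\pm1$ and is otherwise zero, and $A^2=r\mathbb 1$. For later use, fix two distinct columns $a,a'$ that are both nonzero in some row.

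The observer proceeds as follows.

1. It picks a slot $\ell\in\{1,\dots,K\}$ uniformly at random and puts the measured $S$ there. It fills the other slots with independent random numbers distributed like $S$. The resulting vector $\mathbf S=(S_1,\dots,S_K)$ is i.i.d. and independent of $\ell$.
2. It forms $\tilde{\mathbf S}=A\mathbf S$. By symmetry, each $\tilde S_i$ is distributed like the sum for a box with $rN$ molecules.
3. It applies the given memory map to each $\tilde S_i$, with independent noise, obtaining $\mathbf M=(M_1,\dots,M_K)$. It keeps $M'=(\ell,\mathbf M)$.

These steps define a stochastic map from $S$ to a finite set, so $M'$ is an admissible memory.

***Cost of the simulated memory.*** The $S_j$ are independent, and the $M_i$ are independent given $\mathbf S$. Therefore

$$KI'_{\rm mem}=\sum_jI[\mathbf M,S_j]\le I[\mathbf M,\mathbf S]=H[\mathbf M]-\sum_iH[M_i|\tilde S_i].$$

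Subadditivity gives $H[\mathbf M]\le\sum_iH[M_i]-I[M_a,M_{a'}]$, and hence

$$I'_{\rm mem}\le I_{\rm mem}-\frac1K\,I[M_a,M_{a'}].\tag{5}$$

***Gain from the simulated memory.*** We first show that, for all $\mathbf t\in\mathbb R^K$,

$$\Delta(\mathbf t)\equiv r\sum_if(t_i)-\sum_jf\big((A\mathbf t)_j\big)\ \ge0.\tag{6}$$

The argument is an interpolation between the norms $\|\cdot\|_1$ and $\|\cdot\|_2$. For $c>0$, let $h_c(t)=\min_\beta[(t-\beta)^2/2+c|\beta|]$. The minimizer is $\beta=\operatorname{sgn}(t)\max(|t|-c,0)$, and $h_c'(t)=\min(t,c)$ for $t\ge0$. With $\nu(c)=-f'''(c)=2\tanh c/\cosh^2c>0$, we have

$$f(t)=\int_0^\infty h_c(t)\,\nu(c)\,dc .$$

Indeed, both sides are even, vanish at zero, and have second derivative $\int_{|t|}^\infty\nu$.

Let $\boldsymbol\beta$ collect the minimizers for the entries of $\mathbf t$, and use $A\boldsymbol\beta$ as a trial vector for $A\mathbf t$. Since $A^2=r\mathbb 1$,

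$$\sum_jh_c\big((A\mathbf t)_j\big)\le\frac r2\|\mathbf t-\boldsymbol\beta\|_2^2+c\|A\boldsymbol\beta\|_1=r\sum_ih_c(t_i)-c\big(r\|\boldsymbol\beta\|_1-\|A\boldsymbol\beta\|_1\big).$$

The last bracket is non-negative by the triangle inequality. Integrating against $\nu$ gives Eq. (6).

A little more is true. Columns $a$ and $a'$ overlap and are orthogonal, so their signs agree in one shared row and disagree in another. In one of these two rows, $\beta_a$ and $\beta_{a'}$ contribute with opposite signs. The bracket is thus at least $2\min(|\beta_a|,|\beta_{a'}|)$, so

$$\Delta(\mathbf t)\ge\Delta_\tau\equiv2\int_0^\tau c\,(\tau-c)\,\nu(c)\,dc>0\qquad\text{if }|t_a|,|t_{a'}|\ge\tau>0 .\tag{7}$$

Now let $t_i=\operatorname{artanh}u_{M_i}$, where $u_m$ refers to the given $rN$-molecule memory. Should $u_m=\pm1$ occur, clip $t_i$ at $\pm L$ and let $L\to\infty$ at the end; Eqs. (6) and (7) do not depend on $L$. Using $(A\mathbf t)_j$ as the trial value in Eq. (3),

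$$\begin{aligned}KI'_{\rm rel}&=\sum_jN\big\langle d(\langle S_j\rangle_{\mathbf M}/N)\big\rangle\ \ge\ \sum_j\big\langle(A\mathbf t)_jS_j-Nf\big((A\mathbf t)_j\big)\big\rangle\\&=\sum_i\big\langle t_i\tilde S_i-rNf(t_i)\big\rangle+N\langle\Delta(\mathbf t)\rangle .\end{aligned}\tag{8}$$

Each term of the last sum equals $I_{\rm rel}$, by the choice of $t_i$. Therefore

$$I'_{\rm rel}\ge I_{\rm rel}+\frac NK\langle\Delta(\mathbf t)\rangle.\tag{9}$$

The simulated memory costs no more than the original, and it gains no less.

***Upper bound on net work.*** Equations (5) and (9) give $W_{rN}\le W_N$. To see that this is strict when $W_N>0$, we may assume $W_{rN}>0$. We restrict the supremum defining $W_{rN}$ to memories with net work at least $W_{rN}/2$. All of these satisfy $\langle d(u_M)\rangle\ge g\equiv W_{rN}/(2\alpha rN)$.

Choose $\tau$ such that $d(\tanh\tau)=g/2$. Since $d<1$, each event $|t_i|\ge\tau$ has probability at least $g/2$. Consider the probability that it occurs for both $i=a$ and $i=a'$.

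- If this is at least $g^2/8$, then Eq. (7) gives $\langle\Delta\rangle\ge g^2\Delta_\tau/8$.
- Otherwise it lies more than $g^2/8$ below the product of the two marginal probabilities. Pinsker's inequality [11] then gives $I[M_a,M_{a'}]\ge2(g^2/8)^2$.

In either case, the net work improves by a positive amount that does not depend on the memory. Thus, *for every symmetric divider, every $\alpha$, and all integers $N\ge1$ and $r\ge2$,*

$$W_{rN}(\alpha)\le W_N(\alpha),\qquad\text{with strict inequality if }W_N(\alpha)>0.\tag{10}$$

In particular, if an engine with a symmetric divider can produce net work at all, then one molecule is the unique optimum. Since cost and gain were compared separately, one molecule is also optimal under any fixed budget for $I_{\rm mem}$.

***Example.*** For the staircase of Ref. [3], $s$ takes the values $-1,0,1$ with equal probability. Let $\alpha=3$. The three-state memory of Ref. [6], which records $s$ with probability $5/6$ and records $0$ otherwise, shows that $W_1\ge0.383$. By Eq. (10), every fuller box yields less than $W_1$. Equation (18) below gives the limit of many molecules, $(1-\ln2)/2\simeq0.153$.

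***Less than doubling.*** One might now expect each added molecule to lower the net work. To see that this is false, fix $N<N'<2N$ and set

$$r=\frac{N'}{N},\qquad q=3-\frac2r,\qquad\gamma=15-2q,\qquad b^2=3-\frac{\gamma\epsilon}{5N},$$

where $\epsilon>0$ is small. Let $\xi=\pm b$ with probability $1/(2b^2)$ each, and $\xi=0$ otherwise. We take

$$s=\delta\,\xi,\qquad\alpha=(1+\epsilon)/\delta^2 .$$

In a unit box, this is a shallow symmetric staircase with three steps, at heights $\delta b/2$, $0$ and $-\delta b/2$.

For $n$ molecules, write $Z_n=(\xi_1+\dots+\xi_n)/\sqrt n$ and $z_m=\langle Z_n\rangle_m$. By Eq. (3), $\alpha I_{\rm rel}=(1+\epsilon)\langle z_M^2\rangle/2+O(\delta^2)$, uniformly over memories. As $\delta\to0$, therefore,

$$W_n\to w_n\equiv\sup_M\Big(\frac{1+\epsilon}{2}\langle z_M^2\rangle-I[M,Z_n]\Big).\tag{11}$$

The variable $\xi$ has variance one, fourth cumulant $b^2-3$, and sixth cumulant $b^4-15b^2+30=-6+O(\epsilon)$. The moments $\mu_j=\langle Z_n^j\rangle$ thus satisfy

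$$\mu_2=1,\qquad\mu_4=3-\frac{\gamma\epsilon}{5Nn},\qquad\mu_6=15-\frac6{n^2}+O(\epsilon).\tag{12}$$

**1. A memory for $N'$ molecules.** Use two states, with

$$p(\pm|z)=\frac{1\pm y(z)}{2},\qquad y(z)=\sqrt\epsilon\,\Big[z-\frac\epsilon3(z^3-\mu_4z)\Big].$$

These are probabilities for small $\epsilon$, because $Z_{N'}$ is bounded. The two states are equally likely, and $z_\pm=\pm\langle yZ_{N'}\rangle=\pm\sqrt\epsilon$. The series for $d$ gives the cost,

$$I[M,Z_{N'}]=\langle d(y)\rangle=\frac\epsilon2+\frac{\mu_4\epsilon^2}{12}+\Big(\frac{\mu_6}{30}-\frac{\mu_6-\mu_4^2}{18}\Big)\epsilon^3+O(\epsilon^4).$$

Inserting Eq. (12), with $n=rN$ and $\gamma=9+4/r$, we obtain

$$w_{N'}\ge\frac{\epsilon^2}4-\frac{\epsilon^3}6+\frac{\epsilon^3}{120N^2}\Big(\frac{18}r-\frac8{r^2}\Big)-O(\epsilon^4).\tag{13}$$

**2. A bound on all memories for $N$ molecules.** Apply Eq. (4) with $\phi=\lambda Z_N-\theta Z_N^2$ and $\lambda=(1+\epsilon)z_m$, and average over $m$. Since $\mu_2=1$, any fixed $\theta$ gives

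$$w_N\le\sup_\lambda F(\lambda),\qquad F(\lambda)=\theta+\ln\big\langle e^{\lambda Z_N-\theta Z_N^2}\big\rangle-\frac{\lambda^2}{2(1+\epsilon)} .$$

We choose $2\theta=\epsilon+\kappa\epsilon^2$, with $\kappa=(q^2+6\gamma-45)/(60N^2)$. Near the origin, $F$ is analytic in the two variables $\lambda^2$ and $\epsilon$, and we expand it to total degree three. If $Z_N$ were a standard Gaussian, $F$ would equal

$$\theta-\tfrac12\ln(1+2\theta)+\frac{\lambda^2}2\Big(\frac1{1+2\theta}-\frac1{1+\epsilon}\Big)=\frac{\epsilon^2}4-\frac{\epsilon^3}6+\frac\kappa2\epsilon^2(\epsilon-\lambda^2)+\dots$$

In $e^{\lambda z-\theta z^2}$, the coefficient of $z^{2j}$ is homogeneous of degree $j$ in $\lambda^2$ and $\theta$. To our order, only the deviations of $\mu_4$ and $\mu_6$ from their Gaussian values matter. They add

$$-\frac{\gamma\epsilon}{5N^2}\cdot\frac{\lambda^4-6\epsilon\lambda^2+3\epsilon^2}{24}-\frac6{N^2}\cdot\frac{\lambda^6-15\epsilon\lambda^4+45\epsilon^2\lambda^2-15\epsilon^3}{720}$$

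to the average. This is already of degree three, so it is also what they add to the logarithm. Collecting terms, and using $q^2+3\gamma-30=6+4/r^2$,

$$F=\frac{\epsilon^2}4-\frac{\epsilon^3}6+\frac{(6+4/r^2)\,\epsilon^3-\lambda^2(\lambda^2-q\epsilon)^2}{120N^2}+O(\epsilon^4+\lambda^8).\tag{14}$$

The supremum over $\lambda$ is controlled in three ranges.

- For $\lambda^2\le2q\epsilon$, the remainder is $O(\epsilon^4)$.
- For $2q\epsilon<\lambda^2\le\lambda_0^2$, we have $\lambda^2(\lambda^2-q\epsilon)^2\ge\lambda^6/4$. This absorbs the $O(\lambda^8)$ term if $\lambda_0$ is a small enough constant.
- For $|\lambda|\ge\lambda_0$, first set $\epsilon=0$. Then $\langle\xi^{2j}\rangle=3^{j-1}\le(2j-1)!!$ for $j\ge1$, strictly so for $j\ge3$. Hence $\langle e^{\lambda Z_N}\rangle<e^{\lambda^2/2}$, that is, $F<0$. Since $Z_N$ is bounded, $F\to-\infty$ as $|\lambda|\to\infty$, uniformly for small $\epsilon$. By continuity, $F<0$ throughout this range for all small $\epsilon$.

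Consequently,

$$w_N\le\frac{\epsilon^2}4-\frac{\epsilon^3}6+\frac{\epsilon^3}{120N^2}\Big(6+\frac4{r^2}\Big)+O(\epsilon^4).\tag{15}$$

**3. Comparison.** The brackets in Eqs. (13) and (15) differ by $6(r-1)(2-r)/r^2$, so

$$w_{N'}-w_N\ \ge\ \frac{(N'-N)(2N-N')}{20\,N^2N'^2}\,\epsilon^3-O(\epsilon^4).\tag{16}$$

Choose $\epsilon$ small, and then $\delta$ small. *For every $N<N'<2N$, there is a symmetric three-step divider and a temperature ratio for which $W_{N'}>W_N$.*

Three molecules can thus beat two, although neither can beat one. In this construction the advantage is small and the temperature ratio is large. It shows that $2N$ is the smallest larger filling that never beats $N$, and that $N=1$ is the only filling that can never be improved by adding molecules.

***Stalling and efficiency.*** The next three results require equal volumes, but no symmetry. Let $\Lambda(\lambda)=\ln\langle e^{\lambda s}\rangle$ and $J(u)=\sup_\lambda[\lambda u-\Lambda(\lambda)]$. Define two temperature ratios,

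$$\alpha_1=\inf_{0<|u|\le1}\frac{J(u)}{d(u)},\qquad\alpha_2=\frac1{\rho^2}.$$

Since $J(u)\sim u^2/2\rho^2$ near zero, $\alpha_1\le\alpha_2$. Call $u$ *interior* if it lies strictly between the extremes of the support of $s$. Because $J$ is convex and lower semicontinuous, it suffices to consider interior $u$ in this infimum and in Eq. (19).

Equation (4), with $\phi=\lambda S$, gives $\mathcal D_m\ge NJ(u_m)$. Hence $I_{\rm mem}\ge\alpha_1I_{\rm rel}$.

Conversely, for interior $u\ne0$, choose $\lambda$ with $\Lambda'(\lambda)=u$. Let a two-state memory take the value $1$ with probability $\zeta e^{\lambda S-N\Lambda(\lambda)}$, where $\zeta$ is small. Then $p(1)=\zeta$, $u_1=u$, $\mathcal D_1=NJ(u)$ and $\mathcal D_0=O(\zeta^2)$. Letting $\zeta\to0$ shows that, for every $N$,

$$\sup_M\frac{I_{\rm rel}}{I_{\rm mem}}=\frac1{\alpha_1}.\tag{17}$$

For $N=1$ this is the known strong data processing constant [12]. Whatever the filling, the engine can produce net work exactly when $\alpha>\alpha_1$, and its efficiency $1-I_{\rm mem}/(\alpha I_{\rm rel})$ has supremum $1-\alpha_1/\alpha$.

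***Macroscopic limit.*** Write $Z=S/\sqrt N$ and $z_m=\langle Z\rangle_m$. Equation (3), together with $\langle z_M^4\rangle\le\langle Z^4\rangle\le3$, gives

$$0\le I_{\rm rel}-\tfrac12\langle z_M^2\rangle\le\frac{3}{5N}.$$

For $\alpha>\alpha_2$, let the observer record $Z$ plus independent Gaussian noise, chosen so that the best linear estimate of $Z$ has mean squared error $1/\alpha$. This costs at most $\frac12\ln(\alpha\rho^2)$, and it gives $\langle z_M^2\rangle\ge\rho^2-1/\alpha$. Finite memories approach this performance by quantizing the record finely.

For the converse, the central limit theorem and the equality of variances let us couple $Z$ to a centered Gaussian $G$ of variance $\rho^2$, with $\langle(Z-G)^2\rangle\to0$. Any memory generated from $Z$ has $I[M,G]\le I_{\rm mem}$. The mean squared error of estimating $G$ from $M$ is at least $\rho^2e^{-2I[M,G]}$ [11]. Thus $I_{\rm rel}\le\frac12\rho^2(1-e^{-2I_{\rm mem}})+o(1)$, uniformly over memories. Maximizing over $I_{\rm mem}$, we find

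$$W_N\ \ge\ \lim_{n\to\infty}W_n=\begin{cases}\tfrac12\big[\alpha\rho^2-1-\ln(\alpha\rho^2)\big],&\alpha>\alpha_2,\\[2pt]0,&\alpha\le\alpha_2.\end{cases}\tag{18}$$

No finite filling does worse than a macroscopic gas, whose net work depends on the divider only through $\rho$.

***Between the two temperature ratios.*** Let $\alpha_1<\alpha<\alpha_2$. The set $\mathcal U=\{u:\alpha d(u)>J(u)\}$ is then nonempty and bounded away from zero, so $E=\inf_{\mathcal U}J$ is positive.

A memory state contributes $p(m)[\alpha Nd(u_m)-\mathcal D_m]$ to the net work. This is positive only if $u_m\in\mathcal U$, and it never exceeds $p(m)\,\alpha N\ln2$. Merge all states with $u_m\in\mathcal U$ and $u_m>0$ into one state, of probability $P$. Since $J$ increases on $u\ge0$, the divergence of the merged state is at least $NE$. It is also at most $\ln(1/P)$, so $P\le e^{-NE}$. Treating $u_m<0$ likewise gives $W_N\le2\alpha N\ln2\;e^{-NE}$.

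Conversely, take an interior $u\in\mathcal U$, say positive, and record only whether $S\ge Nu$. By Cramér's theorem [9], this event has probability $P=e^{-NJ(u)+o(N)}$. We have $I_{\rm mem}\le P(1-\ln P)$ and $I_{\rm rel}\ge PNd(u)$, so $W_N\ge P$ for large $N$. Therefore

$$\lim_{N\to\infty}-\frac1N\ln W_N=\inf\{J(u):\alpha d(u)>J(u)\}>0.\tag{19}$$

In this window the engine runs on rare fluctuations, and its net work falls exponentially with the filling. The window is open, for example, for the divider of Ref. [6], which has $s=\pm1$ on a fraction $v$ of the box and $s=0$ elsewhere, provided that $v<1/2$. In that case $\alpha_1\le J(1)/d(1)=\log_2(2/v)<1/v=\alpha_2$.

***Discussion.*** Some restriction on the geometry is needed in Eq. (10). Take a fully observable box with volume fractions $p$ and $1-p$, and let $h(p)$ be the binary entropy. One molecule yields at most $kT'h(p)$. Two counted molecules yield $kT'[2h(p)-4p(1-p)\ln2]$ [7, 8], at a cost of at most $kT\ln3$. For $p\ne1/2$, we have $h(p)=\ln2-d(2p-1)>4p(1-p)\ln2$, so two molecules win at large $\alpha$.

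The results also say something about data compression. Let $R_n(D)$ be the squared-error rate-distortion function of $(\xi_1+\dots+\xi_n)/\sqrt n$, where the $\xi_i$ are i.i.d. and symmetric, with finite variance. Equations (5), (8) and (9) hold with $d$ and $f$ replaced by $u^2/2$ and $t^2/2$. Then $\Delta=0$, and $2I_{\rm rel}$ is the variance minus the mean squared error. Hence, for all positive integers $r$ and $N$,

$$R_{rN}(D)\ge R_N(D)\qquad\text{for all }D>0 .$$

For the three-point source above, on the other hand,

$$w_n=\frac{1+\epsilon}2-\min_D\Big[\frac{1+\epsilon}2D+R_n(D)\Big].$$

By Eq. (16), whenever $N<N'<2N$ there is a symmetric source with $R_{N'}(D)<R_N(D)$ for some $D$.

Differential entropy behaves differently. Its increase under $N\to rN$ follows from the entropy power inequality [13], and Artstein, Ball, Barthe and Naor proved that it is non-decreasing at every step [14]. For symmetric sources, the first property survives at finite distortion and the second does not. Orthogonal mixing combined with subadditivity has been used before to bound differential entropies of symmetric variables [15]. Non-monotonic convergence in the central limit theorem is known for the Wasserstein distance and for Rényi entropies [16].

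Two cases are not settled here. The first is whether $W_{N'}\le W_N$ for symmetric dividers when $N'>2N$ is not a multiple of $N$. The second is whether one molecule remains optimal for asymmetric dividers that halve the volume. Interacting or quantum gases, and devices richer than a movable wall [17], lie outside the model.

**References**

[1] L. Szilard, Z. Phys. **53**, 840 (1929).

[2] J. M. R. Parrondo, J. M. Horowitz, and T. Sagawa, Nat. Phys. **11**, 131 (2015).

[3] S. Still, Thermodynamic cost and benefit of memory, Phys. Rev. Lett. **124**, 050601 (2020); arXiv:1705.00612.

[4] N. Tishby, F. C. Pereira, and W. Bialek, in *Proc. 37th Allerton Conference* (1999), p. 368.

[5] S. Still and D. Daimer, Partially observable Szilárd engines, New J. Phys. **24**, 073031 (2022).

[6] D. Daimer and S. Still, Thermodynamically rational decision making under uncertainty, arXiv:2309.10476.

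[7] P. S. Pal and A. M. Jayannavar, arXiv:1612.07007 and arXiv:1904.05256.

[8] J. Song, S. Still, R. Díaz Hernández Rojas, I. Pérez Castillo, and M. Marsili, Optimal work extraction and mutual information in a generalized Szilárd engine, Phys. Rev. E **103**, 052121 (2021).

[9] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).

[10] H. Huang, Ann. of Math. **190**, 949 (2019).

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[12] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, arXiv:1304.6133.

[13] A. J. Stam, Inform. Control **2**, 101 (1959).

[14] S. Artstein, K. Ball, F. Barthe, and A. Naor, J. Amer. Math. Soc. **17**, 975 (2004).

[15] J. Hao and V. Jog, arXiv:1801.03868; M. Madiman, P. Nayar, and T. Tkocz, arXiv:1904.02314.

[16] W. Schachermayer, U. Schmock, and J. Teichmann, arXiv:0704.0876; S. Bobkov and A. Marsiglietti, arXiv:1609.04897.

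[17] J. M. Horowitz and J. M. R. Parrondo, Designing optimal discrete-feedback thermodynamic engines, New J. Phys. **13**, 123019 (2011).
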